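# THE MINIMUM EFFICIENCY OF THE STANDARDIZED SPATIAL HODGES–LEHMANN ESTIMATE IN FIVE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

> The spatial median of the averages of all $m$-subsets of a sample in $R^d$ is a multivariate Hodges–Lehmann estimate of order $m$. We standardize it by the sample covariance matrix and compare its total asymptotic risk with that of the sample mean. We minimize the resulting efficiency over all centrally symmetric distributions that have a finite nonsingular covariance matrix and satisfy an inverse moment condition, which holds for every bounded density. For $m=2$ and $d\ge5$, the minimum is $\{(d-1)(2d-3)/[2d(d-2)]\}^2$. We also determine it for every even $m$ when $d\ge7$. In these cases the minimum increases strictly to 1 with $d$, and only affine images of the uniform distribution on a sphere attain it. Without standardization, the efficiency for even $m$ is at least $1-6/r$, where $r$ is the effective rank of the covariance matrix. Thus a Stein type phenomenon, known from calculations at the normal distribution, holds in a minimax sense.

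*AMS subject classifications.* Primary 62G20, 62H12; secondary 62G05, 60E15.

*Key words and phrases.* Hodges–Lehmann estimate, spatial ranks, asymptotic relative efficiency, least favorable distribution, Stein phenomenon.

## 1. Introduction.

Much of the appeal of univariate rank methods rests on a theorem of Hodges and Lehmann (1956). The efficiency of Wilcoxon's procedures relative to those based on the mean is never below $108/125=0.864$, whatever the distribution may be. Chaudhuri (1992) extended the associated estimate to $R^d$ by taking the spatial median of the averages of all subsets of $m$ observations. At the spherical normal distribution he found that its efficiency increases strictly with $d$, as Brown (1983) had found for $m=1$. He compared this with the Stein phenomenon and left its significance open. A calculation at one distribution, however, gives no guarantee of the Hodges–Lehmann kind. It does not tell us whether the *worst* case improves with the dimension.

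Möttönen, Oja and Tienari (1997) computed efficiencies of spatial rank tests at normal and $t$ distributions, and Chakraborty and Chaudhuri (2017) studied such tests in structured high-dimensional models. Möttönen, Nordhausen, Oja and Radojicic (2023) revisit the limit theory for $m=2$. Lower bounds are known for other notions of rank in restricted models. Hallin and Paindaveine (2002) found the sharp bound over elliptical densities for a Wilcoxon type test that ranks Mahalanobis distances. That bound falls to $0.648$ as $d\to\infty$. Deb, Bhattacharya and Sen (2021) obtained bounds for optimal transport ranks under independence of the components or ellipticity. Huang and Sen (2025) remark that they know of no such bound in a general multivariate location model.

We solve the worst-case problem for Chaudhuri's estimates, standardized by the sample covariance matrix, under total asymptotic risk. We assume central symmetry and two moment conditions, but neither ellipticity nor independence. For pairwise averages and $d\ge5$, the number that replaces $108/125$ is
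$$\left\{\frac{(d-1)(2d-3)}{2d(d-2)}\right\}^2 .$$
It exceeds $108/125$ and increases to 1. We obtain the corresponding number for every even $m$ when $d\ge7$, and we identify all least favorable distributions in these cases. For the unstandardized estimate with an arbitrary covariance matrix, we give bounds that are not claimed to be sharp.

Two known extremal properties of the uniform distribution on a sphere point to the answer. Among distributions with a given second moment, it maximizes $E|X-X'|$ when $d\ge3$ [Buja, Logan, Reeds and Shepp (1994)]. It also minimizes $E|X-X'|^{-1}$ when $d\ge5$ [see Frank and Matzke (2023), whose convexity argument we adapt]. These scalar facts do not suffice, because the asymptotic covariance matrix involves the inverse of a Hessian that need not be a multiple of the identity. We prove matrix versions of both with explicit quadratic error terms. The main point is that whatever anisotropy can take away in one inequality, it more than returns in the other.

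## 2. Notation and definitions.

Let $d\ge2$, and let $X_1,X_2,\dots$ be i.i.d. with distribution $F$ on $R^d$, center $\theta$ and covariance matrix $\Sigma$. For an $m$-subset $\alpha$ of $\{1,\dots,n\}$, let $\bar X_\alpha$ be the average of the corresponding observations. Let $\hat\Sigma$ be the sample covariance matrix. The estimates $\hat\theta_n$ and $\tilde\theta_n$ are minimizers of
$$\sum_\alpha|\bar X_\alpha-\theta|\qquad\text{and}\qquad\sum_\alpha|\hat\Sigma^{-1/2}(\bar X_\alpha-\theta)|,$$
respectively. The first is Chaudhuri's estimate. The second is its affine equivariant version, in the manner of Rao (1988). We take $\theta=0$ in all formulas.

Write $U(x)=x/|x|$ and $P(x)=|x|^{-1}\{I-U(x)U(x)^T\}$ for the gradient and Hessian of $|x|$, both set to zero at $x=0$. Put $S=X_1+\dots+X_m$ and $R(x)=E\,U(x+X_2+\dots+X_m)$, and define
$$A=E\,P(S),\qquad B=E\,R(X_1)R(X_1)^T,\qquad V=V(F)=A^{-1}BA^{-1}.$$
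The efficiency relative to the mean is
$$\operatorname{eff}_m(F)=\operatorname{tr}\Sigma/\operatorname{tr}V(F).$$
It is unchanged by rotations and changes of scale.

Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniform on the unit sphere of $R^d$, and let $Z_k=\xi_1+\dots+\xi_k$. Define
$$\kappa=E|Z_m|,\qquad a=\frac{d-1}{d}E|Z_m|^{-1},\qquad e(d,m)=\left(\frac{ma}{\kappa}\right)^2 .$$
We call $(d,m)$ *admissible* if $m=2$ and $d\ge5$, or if $m$ is even and $d\ge7$. For a real number or a symmetric matrix $D$, the positive and negative parts are $D_+$ and $D_-$. The operator norm is $\|\cdot\|$.

## 3. Main results.

**ASSUMPTION 3.1.** $X_1$ and $-X_1$ have the same distribution, $\Sigma$ is finite and nonsingular, and $E|S|^{-1}<\infty$.

The last condition holds if $F$ has a bounded density. It also holds for the singular distribution of $\xi$ when $d\ge3$. Our first statement is a version of Chaudhuri's Corollary 3.3 and serves only to interpret $V$.

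**PROPOSITION 3.2.** *Under Assumption 3.1, $\sqrt n\,\hat\theta_n$ converges in distribution to $N(0,V(F))$. Also, $\sqrt n\,\tilde\theta_n$ converges in distribution to $N(0,\tilde V)$, where $\tilde V=\Sigma^{1/2}V(F^*)\Sigma^{1/2}$ and $F^*$ is the distribution of $\Sigma^{-1/2}X_1$.*

**THEOREM 3.3.** *Let $(d,m)$ be admissible. If $F$ satisfies Assumption 3.1 and $\Sigma$ is a multiple of $I$, then*
$$\operatorname{eff}_m(F)\ge e(d,m),$$
*with equality if and only if $F$ is uniform on a sphere. Further,*
$$e(d,2)=\left\{\frac{(d-1)(2d-3)}{2d(d-2)}\right\}^2,\qquad \left(1-\frac1{md}\right)^2\le e(d,m)<e(d+1,m)<1 .$$

**COROLLARY 3.4.** *Let $(d,m)$ be admissible, and let $F$ be any distribution satisfying Assumption 3.1. Then*
$$\left(\frac{\det\Sigma}{\det\tilde V}\right)^{1/d}\ge\frac{d}{\operatorname{tr}(\Sigma^{-1}\tilde V)}\ge e(d,m).$$
*Both inequalities are equalities when $F$ is a nonsingular linear image of the distribution of $\xi$. The second is strict for every other $F$. The constant cannot be raised by restricting $F$ to have a smooth bounded density.*

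The next theorem concerns $\hat\theta_n$ in any dimension $d\ge2$ and with any covariance matrix.

**THEOREM 3.5.** *Suppose that Assumption 3.1 holds, and put $r=\operatorname{tr}\Sigma/\|\Sigma\|$.*

(a) *For every even $m$, $\operatorname{eff}_m(F)\ge1-6/r$.*

(b) *$\operatorname{eff}_2(F)>0.65$. If $\Sigma$ is a multiple of $I$, then $\operatorname{eff}_2(F)\ge108/125$.*

Finally, monotonicity in the dimension is not special to the normal distribution.

**THEOREM 3.6.** *Let $m\ge1$, and let $F$ be spherically symmetric and satisfy Assumption 3.1. If $F_k$ is its marginal on $R^k$, where $2\le k<d$, then $\operatorname{eff}_m(F)\ge\operatorname{eff}_m(F_k)$.*

## 4. Remarks and discussion.

**REMARK 1.** Some values of the minimum efficiency for $m=2$ are as follows.

| $d$ | 5 | 6 | 7 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|
| $e(d,2)$ | 0.871 | 0.879 | 0.889 | 0.914 | 0.953 | 0.990 |

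Suppose that the univariate estimate is applied to each coordinate separately. Its worst efficiency is $108/125$ in every dimension, attained when the coordinates are independent with the parabolic density. With $d\ge5$ uncorrelated coordinates of equal variance, joint estimation has a strictly better guarantee, and the worst-case loss disappears as $d$ grows. This is the minimax form of Chaudhuri's phenomenon. Since $1-e(d,2)\sim1/d$, the order $1/r$ in Theorem 3.5(a) cannot be improved for $m=2$.

**REMARK 2.** The order must be even. Let $m$ be odd and $X_1=(\epsilon_1,Y)$, where $\epsilon_1$ is a random sign. Let $Y$ be independent of $\epsilon_1$ and symmetric, with identity covariance matrix and $\Pr(Y\ne0)=\eta$. Then $|S|\ge1$, so Assumption 3.1 holds with $\Sigma=I$.

For the first coordinate vector $u$, we have $|Au|\le m\eta$. As $\eta\to0$, the quantity $u^TBu$ tends to the variance of $E\{\operatorname{sign}(\epsilon_1+\dots+\epsilon_m)\mid\epsilon_1\}$, which is positive. Since $u^TBu\le|Au|^2\operatorname{tr}V$, the efficiency tends to zero.

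**REMARK 3.** The two-sample version of the inequality needs no symmetry. Let $F$ have mean zero and scalar covariance matrix, with $E|X_1-X_2|^{-1}<\infty$. The two-sample spatial rank procedures of Möttönen and Oja (1995) lead to the matrix $V$ formed from $A=E\,P(X_1-X_2)$ and $R(x)=E\,U(x-X_2)$. For $d\ge5$ it satisfies $\operatorname{tr}\Sigma/\operatorname{tr}V\ge e(d,2)$.

Indeed, Lemma 5.4 holds with $T=Y_1-Y_2$, and Lemma 5.5 holds with $|\varphi|^2$ in place of $\varphi^2$. We have $|\varphi|^2\ge(\operatorname{Re}\varphi)^2$, and $\operatorname{Re}\varphi$ is the characteristic function of a symmetric distribution with the same second moments. The proofs of Lemmas 5.7 and 5.8 apply to $\operatorname{Re}\varphi$.

**REMARK 4.** Our criteria combine all directions, as total squared error does in Stein's problem. For an elliptical $F$, the matrix $\tilde V$ is proportional to $\Sigma$, and Corollary 3.4 bounds the efficiency in each direction. We make no such claim for other $F$. Note also that standardizing by $\hat\Sigma$ sacrifices the breakdown point. Theorems 3.3, 3.5 and 3.6 apply to the robust estimate $\hat\theta_n$ itself.

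**REMARK 5.** We have not found the exact minimum for $d\le4$, or for $d=5,6$ with even $m\ge4$. For $m=2$ and $d=2,3,4$, the infimum over distributions with scalar $\Sigma$ lies between $108/125=0.864$ and $196/225<0.872$. The lower bound is Theorem 3.5(b). The upper bound is Theorem 3.6 applied to the sphere in $R^5$.

## 5. Proofs of the results stated in Section 3.

We use three known facts.

**FACT 5.1** [Hjort and Pollard (1993)]. Let $L_n$ be random convex functions on $R^d$ with $L_n(h)=\frac12h^TMh-h^TK_n+o_P(1)$ for each $h$, where $M$ is positive definite and $K_n$ is tight. Then minimizers of $L_n$ equal $M^{-1}K_n+o_P(1)$.

**FACT 5.2** [Borell (1975)]. Let $f$ be positive on a convex subset of $R^2$ and zero elsewhere, and let $f^{-2/5}$ be convex on that set. Then $\{\int f(y,t)\,dy\}^{-2/3}$ is convex on any interval where the integral is finite and positive.

**FACT 5.3.** A density $f$ on the line with variance $\sigma^2$ satisfies $\int f^2\ge3/(5\sqrt5\,\sigma)$ [Hodges and Lehmann (1956)]. Two i.i.d. real variables with variance $\sigma^2$ satisfy the classical bound $E|Y-Y'|\le2\sigma/\sqrt3$ for Gini's mean difference.

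We also use repeatedly that $|x|^{-s}$ is superharmonic for $0<s\le d-2$. Hence $E|\rho\xi+Y|^{-s}$ is nonincreasing in $\rho\geq 0$ for every $Y$ independent of $\xi$.

**PROOF OF PROPOSITION 3.2.** The matrix $A$ is positive definite because $S$ is not concentrated on a line. For $\tilde\theta_n$, equivariance allows us to assume $\Sigma=I$, so that $\hat M=\hat\Sigma^{-1/2}\to I$ almost surely. For $\hat\theta_n$, take $\hat M=I$ below.

Let $\operatorname{ave}$ denote the average over $\alpha$. Put $K_n(M)=\sqrt n\operatorname{ave}U(M\bar X_\alpha)$ and $g(z,y)=|z-y|-|z|+U(z)^Ty$. Then
$$n\operatorname{ave}\{|\hat M(\bar X_\alpha-h/\sqrt n)|-|\hat M\bar X_\alpha|\}=-h^T\hat MK_n(\hat M)+\operatorname{ave}\,n\,g(\hat M\bar X_\alpha,\hat Mh/\sqrt n).$$
For $z\neq0$ we have $0\le g(z,y)\le|y|^2/(2|z|)$. Also, $n\,g(Mz,Mh/\sqrt n)\to\frac12h^TP(z)h$ as $n\to\infty$ and $M\to I$. Apply the strong law for $U$-statistics to the supremum of the discrepancy over $n\ge N$ and $\|M-I\|\le1/N$. Dominated convergence as $N\to\infty$ then shows that the last average tends to $\frac m2h^TAh$.

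For $M,M'$ near $I$, we have $|U(Mz)-U(M'z)|\le C\|M-M'\|$ for all $z$. We may therefore replace $\hat M$ in $K_n$ by $M_0=(n^{-1}\sum X_iX_i^T)^{-1/2}$, which differs from it by $O_P(1/n)$. Now condition on the pairs $\{X_i,-X_i\}$. This fixes $M_0$ and leaves independent random signs. The terms $U(M_0\bar X_\alpha)-U(\bar X_\alpha)$ have conditional mean zero, and terms with disjoint $\alpha$ are conditionally independent. So the conditional second moment of $K_n(M_0)-K_n(I)$ is $O(\|M_0-I\|^2)$.

Finally, $K_n(I)$ is asymptotically $N(0,m^2B)$ by the central limit theorem for $U$-statistics. Fact 5.1 completes the proof. □

The next lemma removes the inverse of $A$ from the problem.

**LEMMA 5.4.** *Suppose that Assumption 3.1 holds. Put $v=\operatorname{tr}V$, $W=V/v$, $Y_i=A^{-1}R(X_i)/\sqrt v$ and $T=Y_1+\dots+Y_m$. Then the $Y_i$ are i.i.d. and symmetric with covariance matrix $W$, and*
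$$\sqrt v\operatorname{tr}(AW)\le E|T|/m. \tag{1}$$

**PROOF.** We have $v>0$ because $E\,X_1^TR(X_1)=E|S|/m>0$. The function $R$ is odd, which gives the symmetry. By exchangeability,
$$\sqrt v\operatorname{tr}(AW)=E\,Y_1^TR(X_1)=E\,Y_1^TU(S)=\frac1mE\,T^TU(S)\le\frac1mE|T|.\qquad\square$$

Let $G$ be standard normal in $R^d$. Let $\mu$ be the image under $(\rho,G)\mapsto\rho G$ of the product of $\sqrt{2/\pi}\,\rho^{-2}d\rho$ on $(0,\infty)$ and the distribution of $G$. Its density is a constant times $|\zeta|^{-d-1}$, and
$$|z|=\sqrt{\pi/2}\,E|G^Tz|=\int(1-\cos\zeta^Tz)\,\mu(d\zeta). \tag{2}$$
Let $\varphi_0$ be the characteristic function of $\xi$.

**LEMMA 5.5.** *Let $m$ be even, and let $S$ be a sum of $m$ i.i.d. symmetric vectors with characteristic function $\varphi$. Then $E|S|=\int(1-\varphi^m)\,d\mu$. If $E|S|^{-1}<\infty$, then*
$$E\,P(S)=\int\zeta\zeta^T\varphi^m\,d\mu .$$
*For $d\ge5$, we also have $\int|\zeta|^4\varphi_0^m\,d\mu=(d-1)(d-3)E|Z_m|^{-3}$.*

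**PROOF.** The first formula follows from (2). For the second, smooth (2) by adding $\varepsilon G$ to $z$ and differentiate twice. This gives
$$E\,P(S+\varepsilon G)=\int\zeta\zeta^T\varphi^me^{-\varepsilon^2|\zeta|^2/2}\,d\mu .$$
Let $\varepsilon\downarrow0$. On the right, use monotone convergence, since $\varphi^m\ge0$. On the left, use dominated convergence and $E|z+\varepsilon G|^{-1}\le C_d/|z|$. That bound follows by splitting according to whether $|z+\varepsilon G|\ge|z|/2$.

The third formula follows in the same way from $\Delta^2|z|=-(d-1)(d-3)|z|^{-3}$, with monotone convergence on both sides. □

For even $m$, convexity of $y^{m/2}$ on $[0,\infty)$, applied at the points $\varphi^2$ and $\varphi_0^2$, gives
$$\varphi^m\ge\varphi_0^m+m\varphi_0^{m-1}(\varphi-\varphi_0)+\frac m2\varphi_0^{m-2}(\varphi-\varphi_0)^2. \tag{3}$$

We next study the function that represents the linear term in (3). Let $d\ge5$ and
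$$h(x)=E|x+Z_{m-1}|=H(|x|^2),\qquad p=-H'',\qquad b=-p'.$$
Write $p_1=p(1)$, $b_1=b(1)$, $\nu=b_1/p_1$ and $\delta(t)=p_1-p(t)$. Since $\varphi_0(\zeta)=O(|\zeta|^{-2})$, we may differentiate under the integral sign to get
$$\int\zeta\zeta^T\cos(\zeta^Tx)\,\varphi_0^{m-1}\,d\mu=\nabla^2h(x)=2H'(t)I-4p(t)xx^T,\qquad t=|x|^2. \tag{4}$$
By symmetry, $\nabla h(\xi)=(\kappa/m)\xi$ and $E\,\nabla^2h(\xi)=E\,P(Z_m)=aI$. Therefore the distribution of $\xi$ has efficiency $e(d,m)$, and
$$\frac\kappa m=2H'(1),\qquad a=2H'(1)-\frac{4p_1}{d},\qquad\sqrt{e(d,m)}=1-\frac{2p_1}{dH'(1)}. \tag{5}$$

Let $\tau_0=1$, and for $j\ge1$ let $\tau_j$ be an independent $\operatorname{Beta}(d/2,j)$ variable. Then $\sqrt{\tau_j}\,\xi$ is the $d$-dimensional marginal of the uniform distribution on the unit sphere of $R^{d+2j}$. The divergence theorem in that space gives
$$\frac{d}{dt}E\,f(\sqrt{t\tau_j}\,\xi)=\frac{1}{2(d+2j)}E\,(\Delta f)(\sqrt{t\tau_{j+1}}\,\xi). \tag{6}$$
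Put $N_s(t)=E|\sqrt t\,\xi+Z_{m-1}|^{-s}$, and recall that $\Delta|x|^{-s}=-s(d-2-s)|x|^{-s-2}$ for $s<d-2$. Applying (6) to $h$ and its iterated Laplacians yields
$$H'(t)=\frac{d-1}{2d}E\,N_1(t\tau_1),\qquad p(t)=\frac{(d-1)(d-3)}{4d(d+2)}E\,N_3(t\tau_2). \tag{7}$$
For $d\ge7$ it also shows that $b(t)$ is a positive multiple of $E\,N_5(t\tau_3)$. In particular, $p$ is positive and nonincreasing. Since $N_3$ is nonincreasing, Lemma 5.5 and (7) give
$$\int|\zeta|^4\varphi_0^m\,d\mu\le4d(d+2)\,p_1. \tag{8}$$

**LEMMA 5.6.** *Let $(d,m)$ be admissible.*

(a) *The function $t^{5/2}b(t)$ is nondecreasing on $(0,\infty)$, and $t^{5/(2m)}b(t)$ is nondecreasing on $(0,1]$.*

(b) *If $m\ge4$, then $p$ is convex,*
$$m\nu\le\frac{3d}{2(d+3)},\qquad\sqrt{e(d,m)}\ge1-\frac1{md+2m-2}.$$

(c) *If $m=2$, then*
$$\frac{p_1}{H'(1)}=\frac{d-3}{4(d-2)},\qquad\nu=\frac{3(d-5)}{4(d-3)},\qquad p(t)\ge p_1\left(\frac2{1+t}\right)^{3/2}\ \text{ for }t\ge1.$$

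**PROOF.** *Step 1: two comparisons.* The idea here is that of Baernstein and Culverhouse (2002). Consider $E|\sum_{i\le m}\sqrt{t_i}\,\xi_i|^{-s}$. The sum of the first two terms is spherically symmetric, so this expectation equals
$$E\,g(t_1+t_2+2\sqrt{t_1t_2}\,\xi_1^T\xi_2),\qquad g(u)=E\Big|\sqrt u\,\xi+\sum_{i\ge3}\sqrt{t_i}\,\xi_i\Big|^{-s}.$$

If $s\le d-2$, then $g$ is nonincreasing. Moving $t_1$ and $t_2$ closer with their product fixed cannot decrease the expectation. So it is Schur concave in $(\log t_i)$.

If $s\le d-4$, then $g$ is convex, by (6) and the superharmonicity of $|x|^{-s-2}$. Since $\xi_1^T\xi_2$ is symmetric, moving $t_1$ and $t_2$ closer with their sum fixed cannot decrease the expectation. So it is Schur concave in $(t_i)$.

The expectation is homogeneous of degree $-s/2$. Consequently, on $(0,1]$,
$$t^{s/(2m)}N_s(t)\text{ is nondecreasing if }s\le d-2, \tag{9}$$
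$$(t+m-1)^{s/2}N_s(t)\text{ is nondecreasing if }s\le d-4. \tag{10}$$

*Step 2: $d\ge7$.* The function $t^{5/2}N_5(t)=E|\xi+Z_{m-1}/\sqrt t|^{-5}$ is nondecreasing by superharmonicity. Together with (9), this proves (a). Since $N_5$ is nonincreasing, so is $b$, and $p$ is convex.

Take $(s,j)=(1,1)$ or $(3,2)$, and put $f(t)=E\,N_s(t\tau_j)$. We use (10), then the negative correlation between an increasing and a decreasing function of $\tau_j$, and then Jensen's inequality:
$$-f'(1)\le\frac s2E\left\{\frac{\tau_jN_s(\tau_j)}{\tau_j+m-1}\right\}\le\frac s2f(1)\frac{E\tau_j}{E\tau_j+m-1}=\frac s2f(1)\frac{d}{md+2j(m-1)} .$$
In view of (5) and (7), the two choices of $(s,j)$ give the two inequalities in (b).

*Step 3: $m=2$.* By projecting on a line, $H(t)$ is a constant times $E|\sqrt t\,u+u'|$, where $u,u'$ are independent with density proportional to $(1-u^2)_+^{(d-3)/2}$. Differentiate in $t$, integrate by parts in $u$ and put $x=u^2$. For a constant $c>0$, this gives
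$$H'(t)=c\int_0^1x^{-1/2}(1-x)^{(d-1)/2}(1-tx)_+^{(d-3)/2}\,dx,$$
$$p(t)=c\,\frac{d-3}2\int_0^1x^{1/2}(1-x)^{(d-1)/2}(1-tx)_+^{(d-5)/2}\,dx. \tag{11}$$
A power of $(1-tx)_+$ is understood to vanish when $tx\ge1$. At $t=1$ these expressions and the derivative of (11) are beta integrals. Their ratios give the two identities in (c).

For $d=5$, $b(t)$ is a positive multiple of $t^{-5/2}(1-1/t)_+^2$. For $d=6$, it is a positive multiple of $\int_0^1x^{3/2}(1-x)^{5/2}(1-tx)_+^{-1/2}dx$. This integral increases on $(0,1]$, and the substitution $y=tx$ shows that $t^{5/2}b(t)$ is nondecreasing. So (a) holds in these two dimensions as well.

It remains to bound $p$ from below. With $x=1/y$, the integral in (11) becomes
$$\int_{y>\max(1,t)}y^{-5/2}(1-1/y)^{(d-1)/2}(1-t/y)^{(d-5)/2}\,dy .$$
The integrand raised to the power $-2/5$ has the form $y\,\psi(1/y,t/y)$ with $\psi$ log-convex. It is therefore convex in $(y,t)$, and Fact 5.2 shows that $p^{-2/3}$ is convex.

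By (11), $t^{3/2}p(t)$ has a limit at infinity. The limit is $1/4$, because $H(t)\sim\sqrt t$. All slopes of $p^{-2/3}$ are thus at most $4^{2/3}$, and for $t\ge1$,
$$\{p(t)/p_1\}^{-2/3}\le1+(4p_1)^{2/3}(t-1).$$
Finally, $4p_1\le H'(1)=\kappa/4\le2^{-3/2}$, so $(4p_1)^{2/3}\le1/2$. □

In the next two lemmas, $(d,m)$ is admissible, $W$ is nonnegative definite with trace 1, and $D=W-I/d$. For a point $x$ we write $t=|x|^2$ and $q=x^TDx$. Since $q_\pm\le x^TD_\pm x\le|x|\,|D_\pm x|$,
$$q_\pm^2/t\le x^TD_\pm^2x, \tag{12}$$
where the left side is read as zero at $x=0$.

**LEMMA 5.7.** *If Assumption 3.1 holds with $\Sigma=I/d$, then*
$$\operatorname{tr}(AW)\ge a-p_1\{\alpha_+\operatorname{tr}D_+^2+\alpha_-\operatorname{tr}D_-^2\},$$
*where*
$$\alpha_+=\frac{8m\nu}{2d+8-10/m},\qquad\alpha_-=\frac{4m\nu}{d-1}.$$
*When $D=0$, equality requires $X_1$ to have the distribution of $\xi$.*

**PROOF.** Multiply (3) by $\zeta^TW\zeta$, integrate and drop the last term. Evaluate $t$ and $y=x^TWx$ at $x=X_1$. Lemma 5.5 and (4) give
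$$\operatorname{tr}(AW)\ge a+m\,E\{2H'(t)-4p(t)y-a\}. \tag{13}$$
If $D=0$, the dropped term vanishes only when $\varphi=\varphi_0$, since the zeros of $\varphi_0$ form a null set. The assertion about equality will therefore follow from the bound that we now prove for the right side of (13).

We have $Et=1$ and $Ey=1/d$. By (5), the expectation in (13) equals $E\Psi$, where
$$\Psi=2\int_1^t\delta(s)\,ds+4\delta(t)y-\frac4d\,b_1(t-1).$$
Note that $y=q+t/d\ge0$. We bound $\Psi$ pointwise.

*The case $t\ge1$.* Lemma 5.6(a) gives $\delta\ge b_1\delta_0$, where $\delta_0(t)=\frac23(1-t^{-3/2})$. Put $I_0=\int_1^t\delta_0$. Differentiation verifies that
$$t\delta_0-(t-1)=-I_0/2,\qquad t\delta_0^2\le2I_0 .$$
Since $y\ge0$, we obtain
$$\Psi\ge b_1\{(2-2/d)I_0+4\delta_0q\}\ge-\frac{8b_1}{2-2/d}\,\frac{q_-^2}{t}.$$

*The case $t<1$.* Put $\omega=5/(2m)\le5/4$, $\Gamma(t)=-\delta(t)=\int_t^1b$ and $I_1=\int_t^1\Gamma$. If $b_1=0$, then $b$ vanishes on $(0,1]$ by Lemma 5.6(a), and $\Psi=0$. So let $b_1>0$.

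Since $s^\omega b(s)$ is nondecreasing,
$$b_1-tb(t)=\int_t^1d\{s^{1-\omega}\cdot s^\omega b(s)\}\ge(1-\omega)\Gamma(t).$$
This has two consequences:
$$\frac d{dt}\{t\delta-b_1(t-1)\}\le(\omega-2)\Gamma,\qquad-\frac d{dt}(t\Gamma^2)\le2b_1\Gamma+(2\omega-3)\Gamma^2\le2b_1\Gamma .$$
Integrating over $[t,1]$ gives $t\delta-b_1(t-1)\ge(2-\omega)I_1$ and $t\Gamma^2\le2b_1I_1$. With $\gamma=2+(8-4\omega)/d$, it follows that
$$\Psi\ge\gamma I_1-4\Gamma q\ge-\frac{8b_1}{\gamma}\,\frac{q_+^2}{t}.$$

By (12), $E(q_\pm^2/t)\le\operatorname{tr}D_\pm^2/d$. Substitution in (13) proves the lemma. □

**LEMMA 5.8.** *Let $T$ be a sum of $m$ i.i.d. symmetric vectors $Y_i$ with covariance matrix $W$. Then*
$$E|T|\le\kappa-mp_1\{\beta_+\operatorname{tr}D_+^2+\beta_-\operatorname{tr}D_-^2\},\qquad\beta_+=\frac{3-c}4,\quad\beta_-=\frac34-\frac{2\nu^2}d .$$
*Here $c=9/8$ if $m=2$. If $m\ge4$, then $c=3\bar\nu(1+\bar\nu)$, where $\bar\nu=3d/\{8(d+3)\}$.*

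**PROOF.** Let $\varphi$ be the characteristic function of $Y_1$, and evaluate $t$ and $q$ at $x=Y_1$. Then $Et=1$ and $Eq=\operatorname{tr}D^2$. Define
$$J(t)=H(1)+H'(1)(t-1)-H(t)=\int_1^t(t-s)p(s)\,ds\ge0 .$$
By Lemma 5.5, $\kappa-E|T|=\int(\varphi^m-\varphi_0^m)\,d\mu$. We apply (3). Its linear term contributes $m\{H(1)-EH(t)\}=m\,EJ(t)$.

In the quadratic term, use
$$(\varphi-\varphi_0)^2\ge2\eta(\varphi-\varphi_0)-\eta^2,\qquad\eta=-\tfrac14(\zeta^TD\zeta)\varphi_0 .$$
Since $\operatorname{tr}D=0$, (4) gives
$$\int\varphi_0^{m-2}\eta\,(\varphi-\varphi_0)\,d\mu=E\{p(t)q\}.$$
The average of $(u^TDu)^2$ over the unit sphere is $2\operatorname{tr}D^2/\{d(d+2)\}$. Hence (8) gives $\int\varphi_0^{m-2}\eta^2\,d\mu\le\frac12p_1\operatorname{tr}D^2$. Writing $p(t)=p_1-\delta(t)$, we arrive at
$$\kappa-E|T|\ge m\left[\tfrac34p_1\operatorname{tr}D^2+E\{J(t)-\delta(t)q\}\right]. \tag{14}$$

We claim that
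$$t\delta^2\le8\nu^2p_1J\ \text{ for }t<1,\qquad t\delta^2\le c\,p_1J\ \text{ for }t>1. \tag{15}$$

For $t<1$, Lemma 5.6(a) implies $b(s)\le b_1s^{-3/2}$ on $(0,1]$. Thus $\sqrt t\,|\delta|\le2b_1(1-\sqrt t)\le2b_1(1-t)$. Also $J\ge p_1(1-t)^2/2$, and the first inequality follows.

For $t>1$ and $m=2$, put $z=\{2/(1+t)\}^{1/2}$. Lemma 5.6(c) gives $\delta\le p_1(1-z^3)$ and $J\ge8p_1(1/z-1)^2$. Hence
$$\frac{t\delta^2}{p_1J}\le\frac{(2-z^2)(1+z+z^2)^2}{8}\le\frac98 .$$
The last step holds because the derivative of the numerator has the sign of $(2+3z)(1-z^2)$.

For $t>1$ and $m\ge4$, Lemma 5.6(b) gives $\nu\le\bar\nu$ and $p(1+u)\ge p_1(1-\bar\nu u)_+$ for all $u\ge0$. Now take $u=t-1$. If $u\le1/\bar\nu$, then $\delta\le p_1\bar\nu u$ and $J\ge p_1u^2/3$. If $u\ge1/\bar\nu$, then $\delta\le p_1$ and $J\ge p_1u/(3\bar\nu)$. In either case $t\delta^2\le3\bar\nu(1+\bar\nu)p_1J$. This proves (15).

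We have $\delta\ge0$ for $t>1$ and $\delta\le0$ for $t<1$. So (15) and the inequality $J-\delta q\ge-\delta^2q^2/(4J)$ yield
$$J-\delta q\ge-\frac{cp_1}4\,\frac{q_+^2}t-2\nu^2p_1\,\frac{q_-^2}t .$$
By (12), $E(q_\pm^2/t)\le\operatorname{tr}(D_\pm^2W)$. Since $\|W\|\le1$, we have $\operatorname{tr}(D_+^2W)\le\operatorname{tr}D_+^2$. The eigenvalues of $W$ on the range of $D_-$ are below $1/d$, so $\operatorname{tr}(D_-^2W)\le\operatorname{tr}D_-^2/d$. Substitution in (14) proves the lemma. □

**PROOF OF THEOREM 3.6.** Let $\Pi$ be a uniformly distributed orthogonal projection of rank $k$. Then $|z|=c\,E|\Pi z|$ for a constant $c$. Taking the gradient and the Laplacian, we get
$$U(z)=c\,E\,U(\Pi z),\qquad(d-1)|z|^{-1}=c(k-1)E|\Pi z|^{-1}.$$
In particular, $F_k$ satisfies Assumption 3.1. The matrices $A$ for $F$ and $F_k$ are scalar, say $a_dI$ and $a_kI$, and the second identity gives $d\,a_d=ck\,a_k$.

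By the first identity, $R(x)=c\,E\,R_\Pi(x)$, where
$$R_\Pi(x)=E\{U(\Pi(x+X_2+\dots+X_m))\mid\Pi\}$$
lies in the range of $\Pi$. For any unit vector $u$, the Cauchy–Schwarz inequality gives
$$\{u^TR(x)\}^2=c^2\{E\,(\Pi u)^TR_\Pi(x)\}^2\le c^2\frac kd\,E|R_\Pi(x)|^2 .$$
Maximize over $u$ and integrate over $x$. By spherical symmetry, $\operatorname{tr}B(F)\le c^2(k/d)\operatorname{tr}B(F_k)$. Therefore $\operatorname{tr}V(F)/d\le\operatorname{tr}V(F_k)/k$, which is the assertion. □

**PROOF OF THEOREM 3.3.** Write $e=e(d,m)$. Equation (5) and Lemma 5.6 give the formula for $e(d,2)$ and the bounds $1-1/(md)\le\sqrt e<1$. We next verify that
$$\alpha_+<\sqrt e\,\beta_+,\qquad\alpha_-<\sqrt e\,\beta_- . \tag{16}$$

Suppose first that $m=2$ and $d\ge5$. Then $\sqrt e=1-(d-3)/\{2d(d-2)\}\ge14/15$. Moreover,
$$\alpha_+=\frac{12(d-5)}{(d-3)(2d+3)}<0.4,\qquad\alpha_-=\frac{6(d-5)}{(d-3)(d-1)}<0.55 .$$
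Each of these two inequalities reduces to the positivity of a quadratic with negative discriminant. On the other side, $\sqrt e\,\beta_+\ge7/16$. Since $\nu<3/4$, we have $2\nu^2/d\le3\alpha_-/16<0.104$, so $\sqrt e\,\beta_->0.6$.

Suppose next that $m\ge4$ and $d\ge7$. Lemma 5.6(b) gives $\sqrt e\ge33/34$ and
$$\alpha_+\le\frac{12d}{(d+3)(2d+11/2)},\qquad\alpha_-\le\frac{6d}{(d+3)(d-1)},\qquad\frac{2\nu^2}d\le\frac{9d}{32(d+3)^2}.$$
All three bounds decrease in $d$. Thus $\alpha_-\le0.7$, while $\sqrt e\,\beta_->(33/34)(0.73)>0.708$. For $7\le d\le10$, we have $\alpha_+<0.431$ and $c<1.12$, so that $\sqrt e\,\beta_+>0.456$. For $d\ge11$, we have $\alpha_+<0.343$ and $c<99/64$, so that $\sqrt e\,\beta_+>0.352$. This proves (16).

Now rescale $F$ so that $\Sigma=I/d$, and take $v$, $W$ and $T$ from Lemma 5.4. Since $a/\kappa=\sqrt e/m$, Lemmas 5.7 and 5.8 and (16) give
$$a-\operatorname{tr}(AW)\le\sqrt e\,p_1\{\beta_+\operatorname{tr}D_+^2+\beta_-\operatorname{tr}D_-^2\}\le\frac a\kappa(\kappa-E|T|).$$
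That is, $\operatorname{tr}(AW)\ge(a/\kappa)E|T|$. Combining this with (1) yields $\sqrt v\le\kappa/(ma)$. Hence $\operatorname{eff}_m(F)=1/v\ge e$.

Since (16) is strict, equality forces $D=0$. It then forces equality in Lemma 5.7, so that $X_1$ has the distribution of $\xi$. We saw before (5) that this distribution attains $e$.

Finally, the marginal on $R^d$ of the uniform distribution on the sphere of $R^{d+1}$ is spherically symmetric but not uniform on a sphere. Its efficiency therefore exceeds $e(d,m)$. By Theorem 3.6, it is at most $e(d+1,m)$. □

**PROOF OF COROLLARY 3.4.** We have $d/\operatorname{tr}(\Sigma^{-1}\tilde V)=\operatorname{eff}_m(F^*)$, to which Theorem 3.3 applies. The first inequality compares the geometric and arithmetic means of the eigenvalues of $V(F^*)$. These eigenvalues are equal when $F^*$ is spherical.

For the last assertion, take $X_1=\xi+\varepsilon G$ and let $\varepsilon\downarrow0$. The matrix $A$ tends to $aI$ by Lemma 5.5. Write $B=E\,U(X_1+S')U(X_1+S'')^T$, where $S'$ and $S''$ are independent copies of $X_2+\dots+X_m$. By bounded convergence, $B$ tends to its value at the distribution of $\xi$. □

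**PROOF OF THEOREM 3.5.** Rescale so that $\operatorname{tr}\Sigma=1$, and take $v$, $W$ and $T$ from Lemma 5.4.

(a) Embed $R^d$ in $R^N$ with $N\ge7$, and extend $W$ by zeros. This leaves $\operatorname{tr}(AW)$ unchanged. The derivation of (13) made no use of $\Sigma$, so (13) holds with $H$, $p$ and $a$ computed in $R^N$.

The function $H'$ is convex and $Et=1$, so $EH'(t)\ge H'(1)$. Also $p(t)\le p(0)$, $Ey=\operatorname{tr}(W\Sigma)\le1/r$ and $a\le2H'(1)=\kappa/m$. Hence
$$\operatorname{tr}(AW)\ge\frac\kappa m-\frac{4m\,p(0)}r\ge\frac\kappa m-\frac mr\,E|Z_{m-1}|^{-3}.$$
As $N\to\infty$, $|Z_k|^2\to k$ in probability. We have $E|Z_k|^2=k$, and $E|Z_k|^{-5}\le1$ by superharmonicity, so both expectations converge. It follows that
$$\operatorname{tr}(AW)\ge m^{-1/2}-m(m-1)^{-3/2}/r .$$
Since $E|T|\le\sqrt m$, (1) gives
$$v^{-1/2}\ge1-\left(\frac m{m-1}\right)^{3/2}\frac1r\ge1-\frac3r,$$
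which implies (a).

(b) Put $\sigma=G^T\Sigma G$ and $w=G^TWG$, so that $E\sigma=Ew=1$. By Lemma 5.5 and the definition of $\mu$,
$$\operatorname{tr}(AW)=\sqrt{2/\pi}\;E\Big\{w\int_0^\infty\varphi(\rho G)^2\,d\rho\Big\}.$$
When the inner integral is finite, Plancherel's theorem shows that it equals $\pi\int f^2$, where $f$ is the conditional density of $G^TX_1$ given $G$. Thus Fact 5.3 and (2) give
$$\operatorname{tr}(AW)\ge\sqrt{\frac\pi2}\,\frac6{5\sqrt5}\,E\frac w{\sqrt\sigma},\qquad E|T|\le\sqrt{\frac\pi2}\,\frac2{\sqrt3}\,E\sqrt w .$$
By (1),
$$\operatorname{eff}_2(F)\ge\frac{108}{125}\left\{\frac{E(w/\sqrt\sigma)}{E\sqrt w}\right\}^2 . \tag{17}$$

If $\Sigma=I/d$, then $E(w\mid\sigma)=\sigma$. Hence $E(w/\sqrt\sigma)=E\sqrt\sigma\ge E\sqrt w$, and (17) is at least $108/125$.

In general, Hölder's inequality gives $E(w/\sqrt\sigma)\ge(Ew^{2/3})^{3/2}$ and $E\sqrt w\le(Ew^{2/3})^{3/4}$. Since $w$ is a convex combination of squared standard normal variables, concavity gives
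$$Ew^{2/3}\ge E|G_1|^{4/3}=2^{2/3}\Gamma(7/6)/\sqrt\pi>0.83 .$$
So (17) exceeds $0.864\times(0.83)^{3/2}>0.65$. □
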